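# Stable Edge Direction without Strong Faithfulness in Randomly Perturbed Linear Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms such as recursive autonomy identification (RAI) direct edges as soon as a measured dependence falls below a threshold. The standard finite-sample justification is strong faithfulness, which large networks typically violate. We show how to dispense with it in linear Gaussian networks when the gain and the noise variance of each observed node are slightly perturbed at random. The graph, the hidden nodes and all unperturbed parameters may be adversarial. First, we prove a quantitative V-structure rule. It bounds the causal effect of a suspected collider, given its share of private noise, with a constant independent of the network and of the order of the test. Second, for m observed nodes with bounded variances and noise bounded from below, we prove that with high probability every partial correlation lies between constant multiples of w² and w, where w is the strength of the strongest d-connection. Third, given the perturbation size and these bounds, we construct confidence intervals for causal effects that are valid at every sample size N. At a fixed distribution, their length is O(N^{-1/4}) for every effect identifiable under faithfulness, and this exponent is optimal. Coverage is averaged over the perturbation. The constants in the last two results depend on m but not on the hidden structure.

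**Keywords:** Bayesian networks, constraint-based structure learning, faithfulness, hidden variables

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one mechanism for each node. Constraint-based (CB) algorithms learn the graph from conditional independence (CI) tests (Pearl, 2000; Spirtes et al., 2000). Their basic orientation rule concerns V-structures. If X and Y are independent given a set S, and Z depends on both given S, then Z is not an ancestor of X, Y or any node of S (see Claassen and Heskes, 2011). The rule requires faithfulness, that is, that every independence is entailed by the graph.

The RAI algorithm of Yehezkel and Lerner (2009) directs edges after each order of CI testing and uses the directions to split the graph into autonomous sub-structures. Its authors wanted to overcome the instability of CB learning, and they reasoned that directions obtained from low-order tests are the most trustworthy. Orientation from incomplete test results is now well understood when the tests are exact (Spirtes, 2001; Wienöbst and Liśkiewicz, 2020; Kocaoglu, 2023). It also underlies recent bounds on the number of tests (Franquesa Monés et al., 2026).

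With thresholded tests, early direction has a difficulty of its own. The nodes involved may be far apart, so a dependence can be small merely because of distance. On a Markov chain, the order-zero rule denies a strong causal effect for every threshold between an exponentially small value and a constant (Section 4.1). The question behind RAI therefore remains: what does a small dependence, rather than a vanishing one, imply about causal direction?

Earlier answers are largely negative or rest on an added assumption. Faithfulness holds for almost all parameters (Spirtes et al., 2000; Meek, 1995), but it does not permit uniformly consistent causal inference (Robins et al., 2003). One undetected weak dependence can cause an arbitrarily large error in an estimated effect (Cornia and Mooij, 2014). Robins and Wasserman (1999) argued that the problem is severe when there are many potential confounders. Strong faithfulness, a lower bound on all the dependences that the graph allows, restores uniform consistency (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007). However, Uhler et al. (2013) showed that it fails for most edge weights in large networks, even in trees.

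The closest positive result is that of Spirtes and Zhang (2014). For networks without hidden nodes, they assume that partial correlations in triangles are at least proportional to edge coefficients. Silva and Evans (2016) bound effects under user-specified limits on violations of faithfulness, and Bucur et al. (2017) use a prior over strong and weak interactions. Jahn et al. (2026) control false positives in the learned graph under weakened faithfulness assumptions.

We derive, rather than assume, inequalities that compare dependence with causal strength, and we allow arbitrary hidden structure. Pearl (2000) motivates faithfulness by the ability of mechanisms to vary independently. We use a small amount of such variation, in the manner of smoothed analysis (Spielman and Teng, 2004). An adversary chooses a linear Gaussian network, and then two numbers for each observed node are perturbed at random. In this model we obtain the following results.

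- The V-structure rule becomes stable when the threshold is replaced by a ratio of dependences and the conclusion is a bound on an effect. The bound involves the collider's share of private noise. It does not involve the size of the network or the order of the test (Theorem 1).
- When observed variances are bounded above and observed noise variances below, d-separation has a two-sided quantitative form (Theorem 2).
- When these bounds and the perturbation size are known, every effect identifiable under faithfulness has a confidence interval of length O(N^{-1/4}). Coverage, averaged over the perturbation, holds for all networks within the bounds (Theorem 3).
- The exponent 1/4 cannot be improved, even for a single V-structure (Theorem 4).

Section 2 gives the definitions. Section 3 presents the rule, states the results and proves them. Section 4 examines the assumptions through examples, and Section 5 discusses the scope of the results.

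## 2. Preliminaries

We identify a node with its variable. A *network* is a finite DAG together with equations

$$v=\sum_{u\in Pa(v)}b_{vu}\,u+e_v,$$

where the noises $e_v\sim N(0,\omega_v)$ are independent and $\omega_v>0$. A set $W$ of $m$ nodes is observed, and the other nodes are hidden.

Let $\Sigma$ be the covariance matrix of $W$. A *triple* $(X,Y|S)$ consists of two distinct observed nodes and a set $S$ of other observed nodes. Its order is $|S|$. Let $D(X,Y|S)$ be the minor of $\Sigma$ with rows $X,S$ and columns $Y,S$. The partial correlation is

$$\rho(X,Y|S)=D(X,Y|S)/\nu,\qquad \nu=\big(\det\Sigma_{\{X\}\cup S}\,\det\Sigma_{\{Y\}\cup S}\big)^{1/2}.$$

**Definition 1 – *perturbation***: Fix $0<\sigma\le 1/2$. For every observed node $v$, draw a gain $t_v$ and a noise factor $s_v$, all independent and uniform on $[1-\sigma,1]$. Replace the equation of $v$ by

$$v=t_v\sum_{u\in Pa(v)}b_{vu}\,u+\sqrt{s_v}\,e_v .$$

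We write $\theta=(t_v,s_v)_{v\in W}$. The network is *$K$-bounded* if, for every such $\theta$, each observed node has variance at most $K$ and noise variance $s_v\omega_v\ge 1/K$.

The perturbation is drawn once and is not revealed. The data are $N$ independent samples of $W$ from the perturbed network, and $\hat\Sigma$ is their matrix of second moments. Correlations and effects refer to the perturbed network. The unperturbed network need not be faithful and may depend on $N$. Throughout, $0<\delta<1$.

**Definition 2 – *effect and approximate autonomy***: The total effect $T_{vZ}$ is the sum, over directed paths from $Z$ to $v$, of the products of their coefficients. The *standardized effect* and the *noise share* are

$$E(Z,v)=|T_{vZ}|\,\frac{\mathrm{sd}(Z)}{\mathrm{sd}(v)},\qquad \kappa(Z)=\frac{s_Z\omega_Z}{\mathrm{Var}(Z)}.$$

A set $A\subseteq W$ is *$\eta$-autonomous* if $E(Z,v)\le\eta$ for all $Z\in W\setminus A$ and $v\in A$.

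Eliminating the hidden nodes gives the system

$$v=t_v\Big(\sum_{u\in W}B^0_{vu}\,u+\xi_v\Big)+\sqrt{s_v}\,e_v,\qquad v\in W. \tag{1}$$

Here $\xi$ is a linear function of the hidden noises, with covariance $\Gamma$. Neither $B^0$ nor $\Gamma$ depends on $\theta$. Put $B=\mathrm{diag}(t)B^0$ and $\Omega=\mathrm{diag}(t)\Gamma\,\mathrm{diag}(t)+\mathrm{diag}(s_v\omega_v)$. Then $T=(I-B)^{-1}$ and $\Sigma=T\Omega T^\top$.

More generally, a *pair* $(B,\Omega)$ consists of an acyclic coefficient matrix and a positive definite matrix, and it determines $T$ and $\Sigma$ in the same way. A pair is $K$-bounded if $\Omega\succeq I/K$ and $\Sigma_{vv}\le K$ for all $v$. A $K$-bounded network yields $K$-bounded pairs.

The *mixed graph* of a pair has an edge $u\to v$ of weight $B_{vu}$ and an edge $u\leftrightarrow v$ of weight $\Omega_{uv}$ whenever these weights are nonzero. An inner node of a path is a *collider* if both its edges on the path point into it. A graph *connects* $(X,Y|S)$ if it has a path from $X$ to $Y$ whose non-colliders lie outside $S$ and whose colliders each have a directed path, possibly of length zero, to $S$. Otherwise it *separates* the triple. This is the usual extension of d-separation to mixed graphs. A pair is *faithful* if $\rho$ vanishes exactly on the triples that its graph separates.

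**Definition 3 – *connection strength***: For a pair with edge weights $x_e$, let

$$w(X,Y|S)=\max_F\ \prod_{e\in F}\min(1,|x_e|),$$

where $F$ ranges over the edge sets that connect $(X,Y|S)$. If there is no such set, $w=0$.

**Definition 4 – *identifiable quantity***: A *causal quantity* $\psi$ is a polynomial in the entries of a pair. Let $\mathcal I$ be the set of triples separated by some mixed graph. We call $\psi$ *identifiable under $\mathcal I$* if any two faithful pairs with separated set $\mathcal I$ and equal covariance matrices have equal values of $\psi$.

Total effects are causal quantities, since $T=\sum_{i<m}B^i$. So are the effects of joint interventions. Definition 4 covers the zero effects implied by complete orientation rules (Zhang, 2008) and the effects computable from an equivalence class (Jaber et al., 2019).

We use two published facts. A pair is *supported* on a graph if its own graph is a subgraph of it.

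**Fact 1** (Spirtes et al., 1998; Koster, 1999): For a pair supported on an acyclic mixed graph, $\rho$ vanishes on all triples separated by that graph. For almost every such pair, it vanishes on no other triple.

**Fact 2** (Richardson and Spirtes, 2002, Sections 4 and 8): For every acyclic mixed graph there is a maximal ancestral graph $H$ with the same separated triples. Given a positive definite $\Sigma$, let $B(\Sigma)$ hold the coefficients of the regression of each node on its parents in $H$, and let $\Omega(\Sigma)=(I-B(\Sigma))\Sigma(I-B(\Sigma))^\top$. If $\rho$ vanishes on the separated triples, this pair is supported on $H$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants. Unless stated otherwise, these depend only on $m$ and $K$.

**Proposition 1**: For a $K$-bounded pair, the entries of $B$ and $\Omega$ are $\lesssim1$ in absolute value, the eigenvalues of $\Sigma$ are $\asymp1$, and $|\rho|\lesssim w$ for every triple.

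**Proof**: Since $\Sigma\succeq TT^\top/K$, the entries of $T$ are at most $K$ in absolute value. In a topological order $T$ is unit triangular, so its inverse $I-B$ is also bounded. This bounds $\Omega=(I-B)\Sigma(I-B)^\top$ and gives the claim on eigenvalues. In particular, $\nu\asymp1$.

For a fixed topological order, $D(X,Y|S)$ is a fixed polynomial in the edge weights and the diagonal of $\Omega$. By Fact 1, it vanishes identically when restricted to an edge set that separates the triple. Hence the edges occurring in any one of its monomials connect the triple. Each monomial is therefore $\lesssim w$ in absolute value. ■

## 3. Stable Edge Direction

The exact V-structure rule starts from one vanishing dependence and two nonvanishing ones, and concludes that certain effects are zero. The stable rule divides the first dependence by the product of the other two, and concludes that these effects are small.

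### 3.1 The Direction Rule

For a triple $(X,Y|S)$ and another observed node $Z$, define

$$j=|\rho(X,Z|S)\,\rho(Y,Z|S)|\;\frac{\mathrm{Var}(Z\mid S)}{\mathrm{Var}(Z)} .$$

**Theorem 1**: Fix any network, any triple $(X,Y|S)$ and any observed node $Z$ outside the triple. With probability at least $1-\delta$,

$$\kappa(Z)\;j\;\max_{v\in\{X,Y\}\cup S}E(Z,v)^2\ \le\ \Big(\frac{22}{\sigma\delta}\Big)^2\,|\rho(X,Y|S)| . \tag{2}$$

Only $t_Z$ and $s_Z$ need to be random.

The rule also holds in the ensemble in which Uhler et al. (2013) found strong faithfulness to fail.

**Corollary 1**: Fix a DAG and its noise variances. Instead of perturbing the network, draw all edge weights independently and uniformly from $[-1,1]$. If $Z$ has at most $\Delta$ neighbors, where $\Delta\ge1$, then (2) holds with probability at least $1-\delta$ with $\sigma$ replaced by $1/(6\Delta)$.

Figure 1 turns Theorem 1 into a finite-sample counterpart of the direction and decomposition stages of RAI. Hats denote values computed from $\hat\Sigma$.

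> **Input:** $N$ samples; a list, fixed in advance, of $L$ choices of $(X,Y|S)$ and $Z$ with $|S|\le k$; numbers $\sigma,\delta,\kappa_0,\eta$.
>
> **A. Initialization.** Set $\varepsilon=3\big(\sqrt{k+3}+\sqrt{2\ln(4L/\delta)}\big)/\sqrt N$. Set $\bar E(Z,v)=\infty$ for all distinct observed $Z,v$.
>
> **B. Direction.** For each entry with $\hat j>6\varepsilon$ and each $v\in\{X,Y\}\cup S$, replace $\bar E(Z,v)$ by the smaller of its current value and
> $$\frac{44L}{\sigma\delta}\sqrt{\frac{|\hat\rho(X,Y|S)|+2\varepsilon}{\kappa_0(\hat j-6\varepsilon)}} .$$
>
> **C. Decomposition.** Draw an arc from $Z$ to $v$ whenever $\bar E(Z,v)>\eta$. Output the strongly connected components in topological order.

Figure 1: Stable direction and decomposition.

**Corollary 2**: Suppose that every observed node has noise share at least $\kappa_0$ for every perturbation. With probability at least $1-\delta$ over the perturbation and the sample, $E(Z,v)\le\bar E(Z,v)$ for all $Z,v$. On this event, every union of initial components is $\eta$-autonomous.

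The list of all entries of order at most $k$ has $L\le m^{k+3}$. For fixed $k$, the loss in the bounds is thus polynomial in the number of observed nodes.

### 3.2 Faithfulness, Completeness and Optimality

The V-structure rule yields only some of the conclusions of CB learning. To reach the others, we make d-separation itself quantitative.

#### 3.2.1 Faithfulness

**Theorem 2**: There are constants $c,C>0$, depending only on $m$ and $K$, such that for every $K$-bounded network, with probability at least $1-\delta$, all triples satisfy

$$c\,(\sigma\delta)^{4m}\;w(X,Y|S)^2\ \le\ |\rho(X,Y|S)|\ \le\ C\,w(X,Y|S). \tag{3}$$

Thus a very small dependence implies that every connection is weak. If each weight of the mixed graph had its own random factor, a bound of this kind would follow directly from polynomial anti-concentration. Here only $2m$ numbers are random, and the adversary controls about $m^2$ weights. Different paths can cancel for every value of $\theta$, and the theorem says that such cancellation costs at most a square.

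Any observed node may be treated as hidden by conditioning on its perturbation. Hence $m$ need only count the variables that a conclusion uses.

#### 3.2.2 Completeness

Let $\mathcal T$ be the set of $K$-bounded pairs that satisfy (3) for all triples, with $\delta/2$ in place of $\delta$. Write $\|\cdot\|_\infty$ for the largest absolute entry of a matrix, and put $\varepsilon_N=2mK/\sqrt{\delta N}$. For a causal quantity $\psi$, let $C_N$ be the convex hull of

$$\{\psi(B,\Omega):\ (B,\Omega)\in\mathcal T,\ \|\Sigma(B,\Omega)-\hat\Sigma\|_\infty\le\varepsilon_N\}.$$

**Theorem 3**: For every $K$-bounded network and every $N$, the following both hold with probability at least $1-\delta$ over the perturbation and the sample.

(a) The interval $C_N$ contains the true value of $\psi$.

(b) Let $\Sigma^*$ be the covariance matrix of any faithful $K$-bounded pair under whose separated set $\psi$ is identifiable. Let $\lambda$ be the smallest nonzero absolute partial correlation of $\Sigma^*$, or 1 if there is none. Then

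$$\mathrm{length}(C_N)\ \le\ C'\lambda^{-m^2}\big(\|\Sigma-\Sigma^*\|_\infty+N^{-1/2}\big)^{1/2},$$

where $C'$ depends only on $m,K,\sigma,\delta$ and $\psi$.

By Theorem 2, the true pair is almost surely faithful. If $\psi$ is identifiable under its separated set, taking $\Sigma^*=\Sigma$ gives length $O(N^{-1/4})$. The procedure does not know $\lambda$, and its coverage does not depend on $\lambda$. Part (b) also applies when the true distribution has no exact independence at all but is close to a distribution that identifies $\psi$.

#### 3.2.3 Optimality

**Theorem 4**: Let $K\ge3$, $\delta\le1/10$ and $W=\{X,Y,Z\}$. There are an absolute constant $a>0$ and a fixed 3-bounded network with the following properties. For every perturbation, $T_{XZ}$ is identifiable and the nonzero partial correlations are bounded away from zero. Yet any interval that covers $T_{XZ}$ with probability at least $1-\delta$ on every $K$-bounded network has, on this network, length at least $aN^{-1/4}$ with probability at least $7/10$, for all $N\ge N_0(\sigma)$.

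Evans (2020) showed that tangency between graphical models leads to slow rates of this kind in model selection. Theorem 4 uses a related second-order phenomenon at a fixed, strongly faithful distribution.

### 3.3 Proofs of Correctness

#### 3.3.1 The Direction Rule

The main step is deterministic. If $Z$ has a substantial effect on the triple and $j$ is not small, then the minor $D$ and its derivatives in the mechanism of $Z$ cannot all be small.

**Lemma 1**: For any observed node $Z$, the minor $D=D(X,Y|S)$ has degree at most two in $t_Z$ and at most one in $s_Z$. Suppose that $Z$ is outside the triple. At a point with $t_Z,s_Z\in(0,1]$, put

$$\Lambda=\nu^{-1}\max\big\{|D|,\ |\partial_{t_Z}D|,\ \tfrac12|\partial^2_{t_Z}D|,\ |\partial_{s_Z}D|\big\}.$$

Then:

(i) $\kappa(Z)\,j\,E(Z,v)^2\le13\Lambda$ for every $v\in\{X,Y\}\cup S$.

(ii) If $S=\emptyset$, then $\kappa(Z)\,|\rho(Y,Z|\emptyset)|\,E(Z,X)^2\le7\Lambda$.

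**Proof**: Scale $Z$ to have variance one at the given point, and write $\kappa=\kappa(Z)$. Then $Z=\zeta+e$, where $\zeta$ is the contribution of the parents and $\mathrm{Var}(e)=\kappa$. Let $U$ be the vector of the variables in the triple. We have $U=U_0+\tau Z$, where $\tau$ is the vector of total effects of $Z$, and $(U_0,\zeta)$ is independent of $e$ and unaffected by the mechanism of $Z$. Put $g=\mathrm{Cov}(U,Z)$, so that $\mathrm{Cov}(U_0,\zeta)=g-\tau$.

Multiply the gain of $Z$ by $1+x$ and its noise variance by $1+z$. The covariance matrix of $U$ increases by

$$x(\tau g^\top+g\tau^\top)+y\,\tau\tau^\top,\qquad y=(1-\kappa)x^2-2\kappa x+\kappa z. \tag{4}$$

Next make a fixed linear change of variables, computed at the given point. Replace $X$ and $Y$ by their standardized residuals on $S$, and transform $S$ to have identity covariance. Transform $\tau$ and $g$ accordingly. The minor is divided by $\nu$. At $x=z=0$ its matrix is $\mathrm{diag}(r,I)$, where $r=\rho(X,Y|S)$. Put

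$$M=\begin{pmatrix}y&x\\x&0\end{pmatrix},\qquad G=\begin{pmatrix}P&Q\\Q&R\end{pmatrix}=\begin{pmatrix}\tau_S^\top\tau_S&\tau_S^\top g_S\\ \tau_S^\top g_S&g_S^\top g_S\end{pmatrix},$$

and let $l_v=(\tau_v,g_v)^\top$ for $v=X,Y$. Taking the Schur complement of the $S$ block shows that the normalized minor is

$$\det(I+MG)\big(r+l_X^\top(I+MG)^{-1}Ml_Y\big)=r\det(I+MG)+l_X^\top\big(M-x^2\,\mathrm{adj}\,G\big)l_Y .$$

This holds near $x=z=0$, and the right side is a polynomial, so it gives the minor everywhere. Now $\det(I+MG)=1+yP+2xQ-x^2(PR-Q^2)$. With $\mu=\tau_Xg_Y+g_X\tau_Y$, the normalized minor is therefore $r+ax+by+hx^2$, where

$$a=2rQ+\mu,\qquad b=rP+\tau_X\tau_Y,\qquad h=-Rb+Qa-Q^2r-Pg_Xg_Y. \tag{5}$$

Substituting $y$ from (4) gives

$$r+(a-2\kappa b)x+(h+(1-\kappa)b)x^2+\kappa bz .$$

The calculation so far also applies when $Z$ belongs to the triple, so it proves the claim on degrees.

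Since $t_Z,s_Z\le1$, the four coefficients just displayed are at most $\Lambda$ in absolute value. Thus

$$|r|\le\Lambda,\qquad |b|\le\Lambda/\kappa,\qquad |a|\le3\Lambda,\qquad |h|\le\Lambda/\kappa .$$

The transformed variables $X,S$ are orthonormal. Bessel's inequality, applied to $e$ and to $Z$, gives $P+\tau_X^2\le1/\kappa$ and $R+g_X^2\le1$. In particular $Q^2\le PR\le1/\kappa$. From (5) we obtain

$$|\tau_X\tau_Y|\le2\Lambda/\kappa,\qquad |\mu|\le5\Lambda/\sqrt\kappa,\qquad P|g_Xg_Y|\le6\Lambda/\kappa .$$

Consequently,

$$\tau_X^2|g_Y|=|\tau_X\mu-g_X\tau_X\tau_Y|\le7\Lambda/\kappa ,$$

which is (ii) when $S=\emptyset$.

Finally, $|g_Xg_Y|=j$, so $(P+\tau_X^2)j\le13\Lambda/\kappa$. Each original variable $v\in\{X\}\cup S$, once standardized, is a unit linear combination of the orthonormal variables. Hence $E(Z,v)^2\le P+\tau_X^2$. Exchanging $X$ and $Y$ completes (i). ■

We also use an elementary observation. Let $p$ be a polynomial of degree at most two, let $0<\alpha\le1/2$, and let $t$ be uniform on $[1-\sigma,1]$. Each complex root of a nonzero $p$ lies within distance $\alpha$ of $t$ with probability at most $2\alpha/\sigma$. If none does, factoring $p$ gives

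$$\max\{|p(t)|,\ |p'(t)|,\ \tfrac12|p''(t)|\}\le|p(t)|/\alpha^2 . \tag{6}$$

For $p=0$, (6) always holds.

**Proof of Theorem 1**: Fix all parameters except $t_Z$ and $s_Z$, and take $\alpha=\sigma\delta/6$. Apply (6) to $D$ as a function of $t_Z$ with $s_Z$ fixed, and then with the roles reversed. At most three roots are involved. With probability at least $1-\delta$ we therefore have $\Lambda\le|\rho(X,Y|S)|/\alpha^2$. Lemma 1(i) gives (2), since $13\cdot36\le22^2$. ■

**Proof of Corollary 1**: Put $\sigma=1/(3\Delta)$. Draw the weights of the edges at $Z$ uniformly from $[-1/(1-\sigma),1/(1-\sigma)]$, and draw the others as in the statement. Perturb $Z$ and then divide it by $\sqrt{s_Z}$. This rescaling does not affect (2), and it restores the noise variance of $Z$.

The incoming weights have now been multiplied by $t_Z/\sqrt{s_Z}$ and the outgoing weights by $\sqrt{s_Z}$. Given the perturbation, these weights are independent and uniform on symmetric intervals of half-length between $1$ and $(1-\sigma)^{-3/2}$. The resulting law is thus at least $(1-\sigma)^{3\Delta/2}\ge1/2$ times the law in the statement. Apply Theorem 1 with $\delta/2$. ■

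**Proof of Corollary 2**: If $\varepsilon\ge1/6$, Stage B does nothing, so assume $\varepsilon<1/6$. The singular values of an $N\times p$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt p+x)$ except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence, with probability at least $1-\delta/2$, we have $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$ on the variables of every entry.

These inequalities pass to Schur complements. Each partial correlation and the variance ratio in $j$ are then estimated within $2\varepsilon$, so $|\hat j-j|\le6\varepsilon$. Apply Theorem 1 to each entry with $\delta/(2L)$. This proves all the bounds. Autonomy follows because no arc leads from a later component to an earlier one. ■

#### 3.3.2 Faithfulness

For a polynomial $f$ in $\theta$, let $\|f\|$ be its largest absolute coefficient. All polynomials below have degree bounded in terms of $m$. Equivalence of norms and compactness give

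$$\|f\|\asymp\sup_{\theta\in[1/2,1]^{2m}}|f(\theta)|,\qquad \|\partial f\|\lesssim\|f\|,\qquad \|fg\|\asymp\|f\|\,\|g\| . \tag{7}$$

For the last comparison, note that a product of nonzero polynomials is nonzero.

A *stem* of a collider is a directed path from it to $S$ that has only its last node in $S$. The next lemma is a form of an argument familiar from completeness proofs for d-separation (Geiger and Pearl, 1988).

**Lemma 2**: If an edge set connects $(X,Y|S)$, then it contains a connecting path and stems for its colliders such that the stems are pairwise disjoint and each meets the path only at its own collider.

**Proof**: Choose the path and the stems to minimize the sum of their lengths.

Suppose that the stem of $z$ returns to the path, first at $y$. Replace the part of the path between $z$ and $y$ by this part of the stem. The node $z$ and the new inner nodes are non-colliders outside $S$. If $y$ is now a collider, give it the rest of the stem. If $y$ is an inner non-collider, it was one before, so it is outside $S$. The total length has decreased, a contradiction.

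Suppose next that the stems of $z$ and $z'$ meet. Let $y$ be the first node on the stem of $z$ that lies on the other stem. Replace the part of the path between $z$ and $z'$ by $z\to\cdots\to y\leftarrow\cdots\leftarrow z'$, and give $y$ the rest of one stem. Again the path connects and the total length decreases. ■

**Lemma 3**: Consider a system (1) in which $B^0$, $\Gamma$, $\omega_v$ and $1/\omega_v$ are bounded in terms of $m$ and $K$. Take a path and stems as in Lemma 2. Let $\pi$ be the product of $\min(1,|x_e|)$ over their edges, with weights taken from $B^0$ and $\Gamma$. Then $\|D(X,Y|S)\|\gtrsim\pi^2$.

**Proof**: Every such system comes from a network, since $\xi$ can be generated by hidden roots. Thus Lemma 1 applies. On $[1/2,1]^{2m}$, the noise shares and the eigenvalues of $\Sigma$ are $\asymp1$. These statements remain true if entries of $B^0$ are set to zero. We establish three groups of inequalities.

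*Directed paths.* Distinct directed paths from $Z$ to $v$ have distinct node sets, so they contribute distinct monomials to $T_{vZ}$. Hence

$$\|T_{vZ}\|\ \ge\ \text{the absolute product of the weights on any one such path.} \tag{8}$$

*A node $Z$ outside the triple.* On $[1/2,1]^{2m}$ we have $\Lambda\lesssim\|D(X,Y|S)\|$. Taking suprema in Lemma 1 and using (7) gives

$$\|D(X,Y|S)\|\gtrsim\|T_{vZ}\|^2\,\|D(X,Z|S)\|\,\|D(Z,Y|S)\|\qquad(v\in S), \tag{9}$$

$$\|\Sigma_{XY}\|\gtrsim\|T_{XZ}\|^2\,\|\Sigma_{ZY}\| . \tag{10}$$

*A node $Z\in S$.* Put $S'=S\setminus\{Z\}$. Let $\tilde D$ denote minors in the system obtained by deleting the directed edges out of $Z$. This deletion subtracts multiples of $Z$ from the other variables, so $\tilde D(X,Y|S)=D(X,Y|S)$. In the new system $s_Z$ occurs only in the variance of $Z$. Therefore $\partial_{s_Z}D(X,Y|S)=\omega_Z\tilde D(X,Y|S')$, and

$$\|D(X,Y|S)\|\gtrsim\|\tilde D(X,Y|S')\| . \tag{11}$$

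In the new system we also have

$$\mathrm{Cov}(X,Y|S)=\mathrm{Cov}(X,Y|S')-\frac{\mathrm{Cov}(X,Z|S')\,\mathrm{Cov}(Z,Y|S')}{\mathrm{Var}(Z|S')} .$$

Together with (7) and (11), this gives

$$\|D(X,Y|S)\|\gtrsim\|\tilde D(X,Z|S')\|\,\|\tilde D(Z,Y|S')\| . \tag{12}$$

We now use induction on the number of colliders.

Base step: The path has no colliders, so it avoids $S$. Repeated use of (11) reduces the claim to $S=\emptyset$ without deleting an edge of the path. If the path has at least two edges, one of its end edges is directed from an inner node to an endpoint, say $Z\to X$. By (8) and (10), we may remove this edge at the cost of its squared weight. It remains to treat a single edge.

For an edge $X\to Y$, use $\partial_{s_X}\Sigma_{XY}=\omega_XT_{YX}$ and (8). For an edge $X\leftrightarrow Y$, assume that $X$ precedes $Y$, and set all coordinates of $\theta$ except $t_X,t_Y$ to zero. Then

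$$\Sigma_{XY}=t_Xt_Y\Gamma_{XY}+t_X^2t_YB^0_{YX}\Gamma_{XX},$$

so $\|\Sigma_{XY}\|\ge|\Gamma_{XY}|$.

Inductive step: Split the path at a collider $Z$. If $Z\notin S$, both parts are connecting paths given $S$. Apply (9) with $v$ the end of the stem of $Z$, then (8) to this stem and the induction hypothesis to both parts. If $Z\in S$, no other stem contains $Z$, and no edge in use is directed out of $Z$. Both parts therefore connect given $S'$ after the deletion. Apply (12) and the induction hypothesis. By disjointness, each edge contributes its squared weight exactly once. ■

**Proof of Theorem 2**: Proposition 1 gives the upper bound. Applied at $\theta=(1,\dots,1)$, it also gives the bounds required in Lemma 3. The perturbed edge weights are no larger in absolute value than the unperturbed ones. Lemmas 2 and 3 therefore give $\|D\|\gtrsim w^2$ for every triple and every perturbation.

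What remains is an elementary case of polynomial anti-concentration (cf. Carbery and Wright, 2001). Re-expanding $p$ at zero in (6) shows that $|p(t)|\ge(\alpha^2/3)\|p\|$ except with probability $4\alpha/\sigma$. By Lemma 1, $D$ has degree at most two in each of its $2m$ variables. Expand $D$ in its last variable, select a coefficient polynomial of norm $\|D\|$, and use induction on the number of variables. This yields

$$|D(\theta)|\ge(\alpha^2/3)^{2m}\|D\|$$

except with probability $8m\alpha/\sigma$. There are at most $m^22^m$ triples. Take $\alpha=\sigma\delta/(8m^32^m)$ and use $\nu\asymp1$. ■

#### 3.3.3 Completeness

**Proof of Theorem 3**: A product of two observed variables has variance at most $2K^2$. By Chebyshev's inequality, $\|\hat\Sigma-\Sigma\|_\infty\le\varepsilon_N$ with probability at least $1-\delta/2$. By Theorem 2, the true pair belongs to $\mathcal T$ with probability at least $1-\delta/2$. Assume both events. Then (a) holds.

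For (b), constants may also depend on $\sigma,\delta$ and $\psi$. Let $\mathcal I$ be the separated set of the pair that gives $\Sigma^*$. Using the graph $H$ of Fact 2 for this set, define $\phi(\Sigma')=\psi(B(\Sigma'),\Omega(\Sigma'))$. This function is smooth on all positive definite matrices, and only finitely many such functions can arise.

If the partial correlations of $\Sigma'$ vanish exactly on $\mathcal I$, the pair $(B(\Sigma'),\Omega(\Sigma'))$ is faithful, by Facts 1 and 2. Identifiability then gives

$$f(B,\Omega):=\psi(B,\Omega)-\phi(\Sigma(B,\Omega))=0 \tag{13}$$

for every faithful pair with separated set $\mathcal I$. By Fact 1 and continuity, (13) holds for every pair supported on a graph with separated set $\mathcal I$.

Put $\varepsilon=\|\Sigma-\Sigma^*\|_\infty+2\varepsilon_N$. Take any pair $(B,\Omega)$ used in forming $C_N$, with edge weights $x_e$. Its covariance matrix is within $\varepsilon$ of $\Sigma^*$. It suffices to prove

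$$|\psi(B,\Omega)-\phi(\Sigma^*)|\lesssim\lambda^{-m^2}\sqrt\varepsilon . \tag{14}$$

The left side is bounded, so we may assume that $\varepsilon$ is at most a small constant times $\lambda$. By the eigenvalue bounds of Proposition 1, partial correlations are Lipschitz functions of the covariance matrices concerned. Thus (3) gives

$$w\gtrsim\lambda\ \text{ for triples outside }\mathcal I,\qquad w\lesssim\sqrt\varepsilon\ \text{ for triples in }\mathcal I. \tag{15}$$

Let $\lambda_0\le1/(2mK)$ be a sufficiently small constant multiple of $\lambda$. Call an edge *strong* if $|x_e|\ge\lambda_0$ and *weak* otherwise. By (15), the set $F_0$ of strong edges connects every triple outside $\mathcal I$.

Shrinking any weak weights toward zero leaves $\Omega\succeq I/(2K)$. Hence all derivatives of $f$ of order at most $m^2$ are bounded on the box of weights so obtained. For a set $F$ of weak edges, let $f_F$ be the value of $f$ when the weak weights outside $F$ are set to zero. Define the mixed difference

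$$d_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}f_{F'} .$$

Inclusion–exclusion gives $f(B,\Omega)=\sum_Fd_F$. Writing $d_F$ as an integral of a mixed derivative gives $|d_F|\lesssim\prod_{e\in F}|x_e|$. There are two cases.

If $F_0\cup F$ separates all triples in $\mathcal I$, its separated set is exactly $\mathcal I$. Every term of $d_F$ then vanishes by (13).

Otherwise $F_0\cup F$ connects a triple in $\mathcal I$. For that triple, (15) gives

$$\lambda_0^{m^2}\prod_{e\in F}|x_e|\le w\lesssim\sqrt\varepsilon .$$

Summing over $F$ yields $|f(B,\Omega)|\lesssim\lambda^{-m^2}\sqrt\varepsilon$. Since also $|\phi(\Sigma(B,\Omega))-\phi(\Sigma^*)|\lesssim\varepsilon$, (14) follows. ■

#### 3.3.4 Optimality

**Proof of Theorem 4**: Let $H_1,H_2$ be hidden roots, and let all noises have unit variance. Define the network $\mathcal N_\beta$ by

$$Z=H_1+H_2+e_Z,\qquad X=\beta Z+H_1+e_X,\qquad Y=-\beta Z+H_2+e_Y .$$

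It is 3-bounded for small $\beta\ge0$.

The fixed network is $\mathcal N_0$. Its only vanishing partial correlation is $\rho(X,Y|\emptyset)$, and the others are bounded away from zero. In any graph with this separated set, $Z$ is not an ancestor of $X$, since otherwise the marginal connection between $Y$ and $Z$ would extend to $X$. Thus $T_{XZ}=0$ is identifiable.

After perturbation, put $q=\Sigma_{ZZ}=2t_Z^2+s_Z$. In $\mathcal N_\beta$,

$$\Sigma_{XZ}=t_X(t_Z+\beta q),\qquad \Sigma_{YZ}=t_Y(t_Z-\beta q),\qquad \Sigma_{XY}=-t_Xt_Y\beta^2q,$$

$$\Sigma_{XX}=t_X^2(1+2\beta t_Z+\beta^2q)+s_X,\qquad \Sigma_{YY}=t_Y^2(1-2\beta t_Z+\beta^2q)+s_Y .$$

Define $\theta'$ by keeping $t_Z,s_Z$ and setting

$$t_X'=t_X(1+\beta q/t_Z),\quad t_Y'=t_Y(1-\beta q/t_Z),\quad s_X'=\Sigma_{XX}-t_X'^2,\quad s_Y'=\Sigma_{YY}-t_Y'^2 .$$

The covariance matrix of $\mathcal N_0$ at $\theta'$ agrees with that of $\mathcal N_\beta$ at $\theta$, except that their $XY$ entries differ by at most $3\beta^2$. Both matrices have eigenvalues bounded above and away from zero. The Kullback–Leibler divergence per sample is therefore $O(\beta^4)$. By Pinsker's inequality, the laws of $N$ samples are at total variation distance $O(\beta^2\sqrt N)$.

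For small $\beta$, the map $\theta\mapsto\theta'$ is triangular and injective, with Jacobian $1-\beta^2q^2/t_Z^2$. It converges uniformly to the identity as $\beta\to0$. Hence the law of $\theta'$ converges to that of $\theta$ in total variation. Take $\beta=2aN^{-1/4}$ with $a$ a small absolute constant. For $N\ge N_0(\sigma)$, the laws of the data under the two networks, averaged over the perturbation, are within $1/10$ of each other.

Under $\mathcal N_\beta$ the effect is $t_X\beta\ge\beta/2$. The interval thus contains a point at least $\beta/2$ with probability at least $9/10$. Under $\mathcal N_0$ it does so with probability at least $8/10$, and it contains zero with probability at least $9/10$. With probability at least $7/10$ it does both. ■

## 4. Examples and Counterexamples

The following exact calculations show why the rule has its form and where the assumptions are needed. Unperturbed Gaussian noises have unit variance.

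### 4.1 Fixed Thresholds

Consider a fully observed chain $X_1\to\cdots\to X_n$ with coefficients $1/2$. After any perturbation, all variances lie in $[1/2,4/3]$, and the correlation between neighbors lies strictly between $1/6$ and $2/3$. Correlations multiply along the chain.

Take any threshold $\gamma$ with $(2/3)^{n-1}\le\gamma\le1/6$, and give the learner the exact correlations. Let $i$ be the first index with $\rho(X_1,X_{i+1}|\emptyset)<\gamma$. Order-zero testing removes the edge between $X_1$ and $X_{i+1}$ and keeps the edges joining both to $X_i$. The usual rule makes $X_i$ a collider, although $E(X_i,X_{i+1})>1/6$.

For this triple, $|\rho|/j=1$. The stable rule therefore draws no false conclusion.

### 4.2 The Two Perturbations

Suppose that only the noise variances are random. Let $Z=Y+e_Z$ and $X=Z-Y+e_X$, with $Y$ a root. Then $X$ and $Y$ are always independent and both are correlated with $Z$, yet $T_{XZ}=1$.

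Suppose instead that only the gains are random. Let $Z$ and a hidden node $H$ be roots, with $X=Z+H+e_X$ and $Y=Z-H+e_Y$. Again $X$ and $Y$ are always independent, and $Z$ affects both. Neither perturbation can therefore be dropped from Theorem 1.

### 4.3 The Square

The square in (2) can arise without any cancellation. Let $H_1,H_2$ be hidden roots and let

$$Z=H_1+H_2+e_Z,\quad A=\beta Z+e_A,\quad X=A+H_1+e_X,\quad Y=A+H_2+e_Y .$$

After perturbation, $\mathrm{Cov}(X,Y|A)=-t_Xt_Y(t_At_Z\beta)^2/\mathrm{Var}(A)$. As $\beta\to0$, both $j$ and $\kappa(Z)$ stay bounded away from zero. The effect $E(Z,A)$ has order $\beta$, while $|\rho(X,Y|A)|$ has order $\beta^2$.

### 4.4 Discrete Networks

The direct analogue of Theorem 1 is false for discrete networks with arbitrary hidden mechanisms. Let all variables be binary, let $Y$ be a root, and let $H$ be a hidden fair coin. Let the only parent of $Z$ be the hidden node $YH$, and let the only parent of $X$ be the hidden node $Z(1-H)$.

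Then $Y$ reaches $Z$ only when $H=1$, and $Z$ reaches $X$ only when $H=0$. Hence $X$ and $Y$ are independent for all probability tables of $X$, $Y$ and $Z$. If $Z$ and $X$ are noisy copies of their parents, however, $Z$ depends on both $X$ and $Y$ and has a substantial effect on $X$.

## 5. Discussion

Early edge direction fails under a fixed threshold because it treats a small dependence as an absent one. In the perturbed linear model, a small dependence still carries causal information. Relative to the neighboring dependences, it bounds the size of an effect. Theorem 1 gives this bound at every order. For bounded networks, Theorems 2 and 3 extend it to every quantity identifiable under faithfulness. Their constants depend on the number of variables used and not on the surrounding graph, which gives a precise form to the preference for low-order tests that motivated RAI.

The results do not contradict Robins et al. (2003), because coverage is averaged over $2m$ random numbers. They also differ from a Bayesian guarantee, because no prior is placed on the graph, the confounders or the sizes of weak edges.

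Several limitations remain. The intervals require $\sigma$ and a bound on the noise, which must be supplied as assumptions. The constants are large, and those of Theorem 3 grow rapidly with $m$. The interval $C_N$ is defined by a semialgebraic optimization problem for which we give no efficient algorithm. Finally, RAI was designed for discrete data, and Section 4.4 shows that a discrete theory would need assumptions on the hidden mechanisms as well. Finding suitable assumptions is an open problem.
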